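# Set Containment Is Complete for Constant-Gap Asymmetric Hashing of Directed Distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asymmetric minwise hashing uses padding to handle one directed notion of closeness, set containment. We show that this example is complete. Let $d$ be a finite directed distance, which obeys the triangle inequality but need not be symmetric. Suppose that an asymmetric hash separates $d\le r$ from $d>R$ with a gap $\gamma$ in collision probability. Then a *single* map $\Phi$ turns queries and data into sets, so that at least 90% of $\Phi(q)$ lies in $\Phi(x)$ when $d(q,x)\le r/T$, and at most 10% does when $d(q,x)>R+r$. Here $T=2^{O(1/\gamma)}$, and set sizes differ by a factor of at most $2^T$. Neither bound depends on the number of points, and both are optimal up to the constant in the $O(\cdot)$. This characterizes the directed distances with constant-gap hashes, or constant-size sketches, at constant approximation. The result is structural: we do not bound the time to evaluate $\Phi$, and the search exponent $\rho$ is not preserved.

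## 1. What Is the Question?

Shrivastava and Li [1] observed that symmetric locality sensitive hashing (LSH) cannot rank sets by containment. Their remedy pads the data sets to a common length before applying MinHash. This is a very limited use of asymmetry, since queries and data keep the same features and only a length is corrected. Their general framework [2] permits two unrelated transformations.

**Main question:** Which other directed distances does the general framework make hashable?

At constant gap and constant approximation, the answer is: only those that can be re-encoded as set containment with bounded length ratio. One feature map followed by asymmetric minwise hashing covers them all.

With two unrelated maps, a reduction to sets is immediate. The content of the theorem is that one map suffices. All the directedness of $d$ is then carried by one number per point, the length $|\Phi(x)|$.

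**Outline.** Section 2 gives background and Section 3 states the results. Sections 4–7 construct the maps. Section 8 proves the lower bounds.

## 2. Motivation

### 2.1 Directed Distances

Throughout, $X$ is finite and the constants in $O(\cdot)$ are absolute. A **directed distance** is a function $d:X\times X\to[0,\infty]$ with $d(x,x)=0$ and $d(x,z)\le d(x,y)+d(y,z)$.

**Example:** Count the missing query words, $d(q,x)=|q\setminus x|$. For $q=\{\text{thai, noodles}\}$ and $x=\{\text{late, night, thai, noodles, bar}\}$, we get $d(q,x)=0$ and $d(x,q)=3$.

Other examples are the one-sided Hausdorff distance, distances in directed graphs, and the number of deletions that make $q$ a subsequence of $x$.

### 2.2 Asymmetric LSH and Sketches

Let $0<r\le R<\infty$. A pair $(q,x)$ is *near* if $d(q,x)\le r$ and *far* if $d(q,x)>R$.

An **$(r,R)$-ALSH of gap $\gamma>0$** is a random pair of functions $(g,h)$ for which $\Pr[g(q)=h(x)]$ is at least $p_1$ on near pairs and at most $p_2=p_1-\gamma$ on far pairs.

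An **$s$-bit $(r,R,\varepsilon)$-sketch** uses a random seed $\omega$ to give each point a message $m_\omega(x)\in\{0,1\}^s$ and a set $A_\omega(x)$ of accepted messages. We require $\Pr[m(q)\in A(x)]$ to be at least $1-\varepsilon$ on near pairs and at most $\varepsilon$ on far pairs.

Since $X$ is finite, we may take all seeds from finite sets.

### 2.3 Containment Maps and Padding

Let $\Phi$ map $X$ to nonempty finite sets. Its **length ratio** is $\max_x|\Phi(x)|/\min_x|\Phi(x)|$, and its containment scores are
$$C(q,x)=\frac{|\Phi(q)\cap\Phi(x)|}{|\Phi(q)|}.$$
It is an **$(r,R,\varepsilon)$-containment map** if $C\ge1-\varepsilon$ on near pairs and $C\le\varepsilon$ on far pairs.

An **$(r,R)$-ladder** with $k$ steps is a sequence $x_0,\dots,x_k$ in which each $(x_{i-1},x_i)$ is near and each $(x_i,x_{i-1})$ is far. Lengths must grow along a ladder, because
$$(1-\varepsilon)|\Phi(x_{i-1})|\le|\Phi(x_{i-1})\cap\Phi(x_i)|\le\varepsilon|\Phi(x_i)|.\tag{1}$$

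The following is the easy direction of our characterization. Its first part is the scheme of [1].

**Proposition 1.** *If $d$ has an $(r,R,1/10)$-containment map of length ratio $\Lambda$, then:*

1. *asymmetric minwise hashing, with query hashes thinned at random, is an $(r,R)$-ALSH of gap at least $1/(3\Lambda)$;*
2. *there is an $(r,R,1/3)$-sketch of $\lceil\log_2(30\Lambda)\rceil$ bits;*
3. *every $(r,R)$-ladder has at most $\log_9\Lambda$ steps.*

*Proof.* Let $M$ and $f_0$ be the largest and smallest lengths. Put $f_q=|\Phi(q)|$ and $a=|\Phi(q)\cap\Phi(x)|$.

For part 1, pad the data sets to length $M$ with new elements. MinHash [3] then collides with probability
$$\frac{a}{M+f_q-a}.\tag{2}$$
Keep the query's hash with probability $f_0/f_q$, and otherwise replace it by a symbol that matches nothing. The collision probability now lies between $C(q,x)/(2\Lambda)$ and $C(q,x)/\Lambda$. The gap is at least $0.35/\Lambda$.

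For part 2, give each element an independent $\mathrm{Exp}(1)$ rank and a random $s$-bit fingerprint. The query sends the fingerprint of its element of least rank. The data point accepts the fingerprints of its elements of rank at most $3/f_0$. Near pairs are accepted with probability at least $0.9-e^{-3}$. Far pairs are accepted with probability at most $0.1+3\Lambda2^{-s}\le0.2$.

Part 3 follows from (1). ∎

### 2.4 What Is Known

**Hashing for containment.** Christiani and Pagh [4] and Ahle and Knudsen [5] improved the search exponent of [1]. Zhu et al. [6] showed that padding suffers when lengths are skewed.

**The role of asymmetry.** Neyshabur, Makarychev and Srebro [7] related ALSH to the max norm, which is a representation by two maps. Neyshabur and Srebro [8] studied when two maps are needed for inner products. They, and Ahle et al. [9], used triangular matrices to bound the gap of an ALSH. Our first two examples in Section 8 use the same obstruction.

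**Characterizations.** Guha and Indyk asked in 2006 which distances can be sketched (see [11]). Guha, Indyk and McGregor [10] treated divergences that decompose over coordinates. The closest result to ours is that of Andoni, Krauthgamer and Razenshteyn [11], who showed that sketchable *norms* are those that embed into $\ell_{1-\varepsilon}$ with bounded distortion. Khot and Naor [12] showed that this statement fails for general metrics. We know of no earlier characterization of general directed distances by a single map.

### 2.5 Low-Distortion Embeddings Are Not Sufficient

The natural directed analogue of [11] would embed some power of $d$ into directed $\ell_1$ [13], that is, into the distance $|\Phi(q)\setminus\Phi(x)|$. This analogue is false.

Take points $a_1,\dots,a_n,b_1,\dots,b_n$. Let $d=0$ on the diagonal and on the pairs $(a_i,b_j)$ with $i\ne j$. Let $d=1$ otherwise. This directed distance equals all its positive powers. It has constant-size sketches at every radius: send the letter and a two-bit fingerprint of the index.

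Suppose that $\lambda d(q,x)\le|\Phi(q)\setminus\Phi(x)|\le\alpha\lambda d(q,x)$ for some $\lambda>0$. Each set $E_i=\Phi(a_i)\setminus\Phi(b_i)$ has size at least $\lambda$. For $j\neq i$, it lies inside $\Phi(b_j)$ and avoids $\Phi(a_j)\subseteq\Phi(b_i)$. Thus $E_2,\dots,E_n$ are disjoint subsets of $\Phi(b_1)\setminus\Phi(a_1)$, and $\alpha\ge n-1$.

Containment maps avoid this obstruction by letting near pairs miss a small fraction of the query.

## 3. The Answer: One Map Suffices

**Theorem 1.** *Let $d$ be a finite directed distance with an $(r,R)$-ALSH of gap $\gamma$.*

**(a)** *For every $0<\varepsilon<1/2$, there is an $(r/T,\,R+r,\,\varepsilon)$-containment map of length ratio at most $2^T$, where $T=2^{O(1/(\gamma\sqrt\varepsilon))}$.*

**(b)** *For some $T=2^{O(1/\gamma)}$, there is a map of length ratio at most $2$ with*
$$d(q,x)\le r/T\ \Rightarrow\ C(q,x)\ge\tfrac12+\tfrac1T,\qquad d(q,x)>R+r\ \Rightarrow\ C(q,x)\le\tfrac12-\tfrac1T.$$
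*On these sets, asymmetric minwise hashing with thinned query hashes has gap $\Omega(1/T)$.*

**Corollary 1.** *For a family of finite directed distances, the following are equivalent. In each item, the constants (including $c$) must work for every member and every $r>0$.*

1. *There are $(r,cr)$-ALSH families of constant gap.*
2. *There are public-coin two-way protocols, with constant communication and error $1/3$, that distinguish $d\le r$ from $d>cr$.*
3. *There are $(r,cr,1/10)$-containment maps of constant length ratio.*

*Proof.* Theorem 1(a) gives $1\Rightarrow3$, and Proposition 1 gives $3\Rightarrow2$. For $2\Rightarrow1$, assume that every transcript has exactly $k$ bits and ends with the answer. Draw the public coins and a uniform transcript. Each side outputs $0$ if the transcript accepts and is consistent with its input. Otherwise the query outputs $1$ and the data point outputs $2$. The gap is at least $2^{-k}/3$. ∎

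The exponential losses in Theorem 1 are necessary. If sketches exist at all radii and ladders are short, the losses in approximation and in log-length become polynomial.

**Theorem 2.** *Let $c,s\ge1$. Suppose that, for every $r>0$, a finite directed distance has an $s$-bit $(r,cr,1/3)$-sketch and no $(r,cr)$-ladder with more than $D$ steps. Then, for every $r>0$, it has an $(r,c'r,1/10)$-containment map of length ratio $\Lambda$, where*
$$c'=O\big(c^2s^2(D+1)\big),\qquad \log\Lambda=O(sD+1).$$

Conversely, Proposition 1 bounds both sketch size and ladder length by $O(1+\log\Lambda)$. So, up to the stated change of approximation, these two quantities determine $\log\Lambda$ to within a square.

## 4. A General Recipe: From Stable Sketches to Sets

Fix $0<\varepsilon\le1/8$ and an $s$-bit $(r_1,R_1,\varepsilon)$-sketch. Call $(q,x)$ a **jump** if $\Pr[m(q)\ne m(x)]>\varepsilon$. The length of a path $x_0,\dots,x_k$ is $\sum_i d(x_{i-1},x_i)$. For an integer $L\ge0$, the sketch is **$L$-stable** if every path of length at most $r_1$ has at most $L$ steps that are jumps.

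A point rejects its own message with probability at most $\varepsilon$. Therefore
$$d(q,x)>R_1\ \Rightarrow\ \Pr[m(q)\in A(x)\text{ or }m(q)=m(x)]\le2\varepsilon.\tag{3}$$

**Lemma 1.** *For an $L$-stable sketch and $\kappa=(L+1)/r_1$, there is $\varphi:X\to[0,L]$ with*
$$\varphi(x)\ge\varphi(q)+\mathbf 1[(q,x)\text{ is a jump}]-\kappa\, d(q,x).\tag{4}$$

*Proof.* Give a path the value (number of jumps) $-\ \kappa\cdot$(length). Let $\varphi(x)$ be the supremum over paths ending at $x$. The trivial path gives $\varphi\ge0$, and appending a step gives (4).

For the upper bound, repeatedly remove the shortest prefix of length greater than $r_1$. Each such prefix has at most $L+1$ jumps, so its value is at most $0$. The remaining path has value at most $L$. ∎

**Lemma 2.** *Let $\beta=\ln(2^s/\varepsilon)$. An $L$-stable sketch yields an $(r_0,R_1,4\varepsilon)$-containment map of length ratio at most $2e^{2\beta L}$, where $r_0=\varepsilon r_1/(2\beta(L+1))$.*

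**Idea:** A point puts heavy weight on its own message and light weight on the other messages it accepts. Across a jump, the light weights of $x$ exceed the heavy weights of $q$.

*Proof.* Put $Z(x)=e^{2\beta\varphi(x)}$, and define a weighted set on pairs $(\omega,m)$ by
$$W_x(\omega,m)=\Pr[\omega]\,Z(x)\cdot\begin{cases}1&m=m_\omega(x),\\ e^{-\beta}&m\in A_\omega(x),\ m\ne m_\omega(x),\\0&\text{otherwise.}\end{cases}$$
The heavy entries sum to $Z(x)$, and the light entries sum to at most $\varepsilon Z(x)$. Let $a=\sum\min(W_q,W_x)$.

Suppose that $d(q,x)\le r_0$, so $2\beta\kappa\, d(q,x)\le\varepsilon$. We apply (4) in two cases.

- If $(q,x)$ is not a jump, then $Z(x)\ge e^{-\varepsilon}Z(q)$. The messages agree with probability at least $1-\varepsilon$, so $a\ge(1-\varepsilon)e^{-\varepsilon}Z(q)$.
- If it is a jump, then $e^{-\beta}Z(x)\ge e^{\beta-\varepsilon}Z(q)\ge Z(q)$. The heavy entry of $q$ is covered whenever $x$ accepts it, so $a\ge(1-\varepsilon)Z(q)$.

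In both cases $a/\sum W_q\ge1-3\varepsilon$.

If $d(q,x)>R_1$, then by (3) the heavy entries of $q$ contribute at most $2\varepsilon Z(q)$ to $a$. Hence $a/\sum W_q\le3\varepsilon$.

Finally, let $\Phi(x)=\{(\omega,m,j):j\in\mathbb Z,\ 1\le j\le U\,W_x(\omega,m)\}$. As $U\to\infty$, the containment scores and the length ratio converge to their weighted values. A large $U$ gives the claim. ∎

## 5. The Construction: Averaging the Past Against the Future

**Proposition 2.** *Let $0<\varepsilon\le1/8$. An $(r,R)$-ALSH of gap $\gamma$ yields an $L$-stable $s$-bit $(r_1,R+r,\varepsilon)$-sketch with $r_1\le r$, in which $s$, $L$ and $r/r_1$ are at most $2^{O(1/(\gamma\sqrt\varepsilon))}$.*

Theorem 1(a) follows by applying this proposition and Lemma 2 with $\varepsilon/4$.

**The difficulty:** Averaging over nearby points makes a representation vary slowly. But predecessors of $q$ answer correctly only on its near pairs, and successors only on its far pairs. We will make the two averages agree at most points by using weights $1/t$. Their difference is then a truncated ergodic Hilbert transform, whose boundedness goes back to Cotlar [15]. Averaging along a Markov chain is in the spirit of Ball [16]. Pairing a symmetric cost with a potential is familiar from directed cut relaxations [14].

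### 5.1 From Hashes to Vectors

As in [7], the collision probability is an inner product of unit vectors $u_q$ and $u'_y$. Their coordinates are indexed by a seed $\omega$ and a hash value, and equal $\sqrt{\Pr[\omega]}$ at the value taken. Set
$$w_q=\frac{2\sqrt2}{\gamma}\Big(u_q,-\frac{p_1+p_2}2\Big),\qquad v_y=\frac{(u'_y,1)}{\sqrt2},\qquad\Gamma=\frac4\gamma .$$
Then $\|w_q\|\le\Gamma$, $\|v_y\|=1$, and
$$d(q,y)\le r\Rightarrow\langle w_q,v_y\rangle\ge1,\qquad d(q,y)>R\Rightarrow\langle w_q,v_y\rangle\le-1.\tag{5}$$

Call a vector $f$ **good for $q$** if $\|f\|\le\Gamma$ and, for all $y$,
$$d(q,y)\le r/2\Rightarrow\langle f,v_y\rangle\ge\tfrac12,\qquad d(q,y)>R+r\Rightarrow\langle f,v_y\rangle\le-\tfrac12.$$
An *assignment* $F$ chooses a good vector $F(q)$ for every $q$. For example, $F(q)=w_q$ is an assignment.

Fix the parameters
$$\eta=\varepsilon/3,\qquad s=\lceil50\Gamma^2\ln(1/\varepsilon)\rceil,\qquad n=\lceil(12s/\eta)^2\rceil,$$
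$$N=\lceil n\,e^{140\Gamma/\sqrt\eta}\rceil,\qquad\Psi=192\,\Gamma N/\eta,\qquad r_1=r/(2N).$$
Define $\mathrm{cost}_F(q,x)=\min\{1,\ s\|F(q)-F(x)\|/\Gamma\}$.

### 5.2 A Bounded Potential Pays for All Changes

**Lemma 3.** *There are a random assignment $F$ and a fixed function $\psi:X\to[0,\Psi]$ such that*
$$\mathbb E\,\mathrm{cost}_F(q,x)\le\eta+\psi(x)-\psi(q)\qquad\text{whenever }d(q,x)\le r_1.\tag{6}$$

*Proof.* Let $\mathcal E=\{(q,x):d(q,x)\le r_1\}$. The cost vectors of assignments form a compact subset of $\mathbb R^{\mathcal E}$. Apply the minimax theorem to the product of its convex hull with $[0,\Psi]^X$. It then suffices to find, for each distribution $\mu$ on $\mathcal E$, an assignment $F$ and a function $\psi$ with
$$\mathbb E_\mu[\mathrm{cost}_F(q,x)-\psi(x)+\psi(q)]\le\eta.$$

Let $\mu_0,\mu_1$ be the first and second marginals of $\mu$, and let $\delta$ be their total variation distance. If $\delta\ge1/\Psi$, take $\psi=\Psi\cdot\mathbf 1[\mu_1>\mu_0]$. The potential gains $\Psi\delta\ge1$ on average, so any assignment works. From now on, assume that $\delta<1/\Psi$ and take $\psi=0$.

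**Step 1: A stationary chain.** Let $\nu=(\mu_1-\mu_0)_+\otimes(\mu_0-\mu_1)_+/\delta$, with $\nu=0$ if $\delta=0$. The distribution $\bar\mu=(\mu+\nu)/(1+\delta)$ has equal marginals. Let $(X_t)_{t\in\mathbb Z}$ be the stationary Markov chain whose consecutive pairs have law $\bar\mu$. Each step lies outside $\mathcal E$ with probability at most $\delta$.

Put $H=\sum_{t=n}^N1/t$, so that $H\ge140\Gamma/\sqrt\eta$, and put $a_t=1/(tH)$. For $x$ in the support of the chain, define
$$F^\pm(x)=\mathbb E\Big[\sum_{t=n}^Na_t\,w_{X_{\pm t}}\ \Big|\ X_0=x\Big].$$
Both vectors have norm at most $\Gamma$. Let $e(x)$ be the probability, given $X_0=x$, that some step between times $-N$ and $N$ lies outside $\mathcal E$. Call $x$ *regular* if
$$e(x)\le\frac1{8\Gamma}\qquad\text{and}\qquad\|F^-(x)-F^+(x)\|\le\frac14.$$

**Step 2: At a regular point, $F^-$ is good.** If all these steps lie in $\mathcal E$, then $d(X_{-t},x)\le r/2$ and $d(x,X_t)\le r/2$ for $0\le t\le N$.

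On that event, $d(x,y)\le r/2$ implies $d(X_{-t},y)\le r$. So (5) gives
$$\langle F^-(x),v_y\rangle\ge1-2\Gamma e(x)\ge\tfrac34.$$
On the same event, $d(x,y)>R+r$ implies $d(X_t,y)>R$. So $\langle F^+(x),v_y\rangle\le-\frac34$, and hence $\langle F^-(x),v_y\rangle\le-\frac12$.

We therefore obtain an assignment by setting $F(x)=F^-(x)$ at regular points and $F(x)=w_x$ elsewhere.

**Step 3: Most points are regular.** For $0<\theta\le\pi$,
$$\Big|\sum_{t=n}^N\frac{\sin t\theta}{t}\Big|\le1+\pi<5.$$
Indeed, the terms with $t\le1/\theta$ contribute at most $1$. Sums of $\sin t\theta$ over intervals are bounded by $\pi/\theta$, so summation by parts bounds the remaining terms by $\pi$.

The sequence $k\mapsto\mathbb E\langle w_{X_0},w_{X_k}\rangle$ is positive definite. By Herglotz's theorem, it is the Fourier transform of a positive measure $\sigma$ on $[-\pi,\pi]$ of mass at most $\Gamma^2$. Jensen's inequality now gives
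$$\mathbb E\|F^-(X_0)-F^+(X_0)\|^2\le\mathbb E\Big\|\sum_ta_t(w_{X_{-t}}-w_{X_t})\Big\|^2=\int\Big|2\sum_ta_t\sin t\theta\Big|^2d\sigma\le\frac{100\,\Gamma^2}{H^2}.$$
Also $\mathbb E\,e(X_0)\le2N\delta$. By Markov's inequality,
$$\Pr[X_0\text{ is not regular}]\le\frac{16\Gamma N}{\Psi}+\frac{1600\,\Gamma^2}{H^2}\le\frac\eta6.$$

**Step 4: $F^-$ varies slowly.** Let $B$ be the transition operator of the reversed chain, so that $F^-=\sum_ta_tB^tw$. Since $a_t$ decreases, the coefficients of the powers of $B$ in $F^--BF^-$ have absolute sum $2a_n$. By stationarity,
$$\mathbb E\|F^-(X_0)-F^-(X_1)\|^2=2\,\mathbb E\big\langle F^-(X_1),(F^--BF^-)(X_1)\big\rangle\le4a_n\Gamma^2\le\frac{4\Gamma^2}n.$$

Combining Steps 3 and 4,
$$\mathbb E_{\bar\mu}\,\mathrm{cost}_F\le2\cdot\frac\eta6+\frac{2s}{\sqrt n}\le\frac\eta2.$$
Since $\mu\le2\bar\mu$, the lemma follows. ∎

### 5.3 Proof of Proposition 2

We use SimHash [17]: a random hyperplane separates two vectors at angle $\alpha$ with probability $\alpha/\pi$. Draw $F$ from Lemma 3, and independently draw $s$ hyperplanes. The message of $q$ consists of the $s$ signs of $(F(q),\Gamma)$. A point $y$ accepts the strings that agree with the signs of $(v_y,0)$ in more than half of the positions.

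If $d(q,y)\le r/2$, the cosine between these vectors is at least $1/(3\Gamma)$. If $d(q,y)>R+r$, it is at most $-1/(3\Gamma)$. Each agreement probability therefore differs from $1/2$, in the correct direction, by at least $1/(10\Gamma)$. By Hoeffding's inequality, the error is at most $e^{-s/(50\Gamma^2)}\le\varepsilon$.

The segment from $(F(q),\Gamma)$ to $(F(x),\Gamma)$ stays at distance at least $\Gamma$ from the origin. So the angle between them is at most $\|F(q)-F(x)\|/\Gamma$, and
$$\Pr[m(q)\ne m(x)]\le\mathbb E\,\mathrm{cost}_F(q,x).$$

Consider a path of length at most $r_1$ with $k\ge1$ jumps. By (6), each jump raises $\psi$ by more than $\varepsilon-\eta=2\eta$. The endpoints of a stretch between consecutive jumps are at distance at most $r_1$. So, again by (6), the whole stretch lowers $\psi$ by at most $\eta$. Hence
$$\Psi\ge2\eta k-\eta(k-1)\ge\eta k.$$
The sketch is $L$-stable for $L=\lfloor\Psi/\eta\rfloor$. The size bounds follow from the choice of parameters. ∎

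## 6. Alternative View: Nearly Equal Lengths

Lengths can grow slowly with $\varphi$ if we accept a small gap in containment.

*Proof of Theorem 1(b).* Apply Proposition 2 with $\varepsilon=1/8$, and take $\varphi$ and $\kappa$ from Lemma 1. In this proof, "far" means $d>R+r$. The matrix $E(q,x)=\Pr[m(q)=m(x)]$ is positive semidefinite (PSD). It is at least $7/8$ on non-jumps and, by (3), at most $1/4$ on far pairs.

**Step 1: A PSD kernel with a threshold depending only on $x$.** Put $J=2L+1$ and $\zeta=1/(16J\Gamma^2)$. For a uniform shift $\tau\in[0,1)$, give $x$ the level $\ell(x)=\lfloor2\varphi(x)+\tau\rfloor$. Put $b(x)=J-\ell(x)\in\{1,\dots,J\}$.

For levels $i<j$, let $z^{ij}_x$ be $w_x$ if $\ell(x)=i$, be $v_x$ if $\ell(x)=j$, and be $0$ otherwise. With $I(q,x)=\mathbf 1[\ell(q)=\ell(x)]$, define
$$G(q,x)=\Big(\min\{b(q),b(x)\}-\tfrac14I(q,x)\Big)+\tfrac12I(q,x)E(q,x)+\zeta\sum_{i<j}\langle z^{ij}_q,z^{ij}_x\rangle.$$
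The second term is a Schur product of PSD matrices, and the third is a Gram matrix. The first is PSD as well, because the tail sums $S_k=\sum_{i\ge k}c_i$ satisfy
$$\sum_{i,j}c_ic_j\min\{i,j\}=\sum_kS_k^2\ge\tfrac14\sum_kc_k^2.$$

The score $G(q,x)-b(x)$ takes the following values.

| Levels | Score |
|---|---|
| $\ell(q)=\ell(x)$ | within $\frac1{16}$ of $\frac12E(q,x)-\frac14$ |
| $\ell(q)<\ell(x)$ | $\zeta\langle w_q,v_x\rangle$ |
| $\ell(q)>\ell(x)$ | in $[-J,-\frac12]$ |

By (5), a far pair always scores at most $-\zeta$.

Now suppose that $d(q,x)\le r_0:=\zeta/(8\kappa J)$. By (4), a jump always goes up in level, and a non-jump goes down with probability at most $2\kappa r_0=\zeta/(4J)$. Unless the pair goes down, it scores at least $\zeta$. Its average score is therefore at least $\zeta/2$.

Let $\bar G$ and $\bar b$ be the averages over $\tau$. Then $\bar G$ is PSD with diagonal at most $2J$, and $0\le\bar b\le J$.

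**Step 2: From the kernel to sets.** Let $\xi$ be a centered Gaussian vector with covariance $\bar G$. Put $\lambda^2=c_0\zeta/J^2$ for a small absolute constant $c_0$. Let $y_x=\lambda\xi_x-2\lambda^2\bar b(x)$, and let $\tilde y_x$ be $y_x$ clipped to $[-\frac12,\frac12]$.

Create an element $e$ by drawing $\xi$ and then placing $e$ in each $\Phi(x)$ independently with probability $\frac12+\tilde y_x$. For $q\ne x$,
$$\Pr[e\in\Phi(q)\cap\Phi(x)]-\tfrac12\Pr[e\in\Phi(q)]=\mathbb E\big[(\tfrac12+\tilde y_q)\tilde y_x\big]=\lambda^2\big(\bar G(q,x)-\bar b(x)\big)+O(\lambda^4J^2).$$
Here we used that clipping changes the integrand by $O(y_q^4+y_x^4)$.

For small $c_0$, this quantity is at least $\lambda^2\zeta/4$ when $d(q,x)\le r_0$, and at most $-\lambda^2\zeta/4$ on far pairs. Also $\Pr[e\in\Phi(x)]\in[0.4,0.6]$.

Create many elements independently. By the law of large numbers, some outcome has length ratio at most $2$ and has all required containment scores on the correct side of $\frac12$ by at least $\lambda^2\zeta/8$. For $q=x$ this is automatic. Take $T=\max\{8/(\lambda^2\zeta),\,r/r_0\}=2^{O(1/\gamma)}$.

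**Step 3: Hashing.** The probability (2) has slope at least $1/(2M)$ in $a$. Since $M/2\le f_q\le M$, its value $t_q$ at $a=f_q/2$ lies in $[\frac15,\frac13]$. Keep the query's hash with probability $1/(5t_q)\ge\frac35$. The two kinds of pairs then have collision probabilities on opposite sides of $\frac15$, each by at least $3/(20T)$. ∎

## 7. Cheaper Maps When Ladders Are Short

We use correlated sampling [18]. With shared randomness, one can draw a sample from every distribution on a finite set so that the samples of $P$ and $P'$ differ with probability at most $2\,\mathrm{TV}(P,P')$.

*Proof of Theorem 2.* Put $\varepsilon=1/40$. Repetition reduces the sketching error to $\varepsilon$ with $s'=O(s)$ bits. Fix $r_1>0$, and set
$$\Delta=(c+1)r_1,\qquad J=\lceil16s'/\varepsilon^2\rceil,\qquad d^*(x,y)=\max\{d(x,y),d(y,x)\}.$$
Take a $(2J\Delta,2cJ\Delta,\varepsilon)$-sketch, and let $P_z$ be the law of $(\omega,m_\omega(z))$.

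**Smoothing.** Let $K_t(x)$ be the convex hull of $\{P_z:d^*(x,z)\le t\Delta\}$. Let $F_t(x)$ be its element of maximum entropy, and call that entropy $h_t(x)$. All these laws have the same $\omega$-marginal. Hence $h_t(x)$ is nondecreasing in $t$ and varies by at most $s'$ nats.

The new sketch draws $t$ uniformly from $\{1,\dots,J\}$ and draws $\omega$. It then uses correlated sampling to draw the message of each $x$ from $F_t(x)$ conditioned on $\omega$. The sets $A_\omega$ are unchanged.

Since $F_t(q)$ is a mixture of laws $P_z$ with $d^*(q,z)\le J\Delta$, the triangle inequality shows that this is an $(r_1,(2c+1)J\Delta,\varepsilon)$-sketch.

**Pairs close in both directions are not jumps.** Suppose that $d^*(x,y)\le\Delta$. Both $K_t(x)$ and $K_t(y)$ contain $K_{t-1}(x)$ and lie in $K_{t+1}(x)$. By Pinsker's inequality,
$$\tfrac12\mathrm{TV}\big(F_t(x),F_t(y)\big)^2\le\mathrm{Ent}\Big(\frac{F_t(x)+F_t(y)}2\Big)-\frac{h_t(x)+h_t(y)}2\le h_{t+1}(x)-h_{t-1}(x).$$
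The right side sums over $t$ to at most $2s'$. So the average total variation distance is at most $2\sqrt{s'/J}\le\varepsilon/2$. The messages therefore differ with probability at most $\varepsilon$.

**Jumps form a ladder.** Let $(q_1,x_1),\dots,(q_k,x_k)$ be the jumps of a path of length at most $r_1$, in order, and put $x_0=q_1$. Then $d(x_{i-1},x_i)\le r_1$. Since $d(q_i,x_i)\le\Delta$, the previous paragraph forces $d(x_i,q_i)>\Delta$. Therefore
$$d(x_i,x_{i-1})\ge d(x_i,q_i)-d(x_{i-1},q_i)>cr_1.$$
Thus $x_0,\dots,x_k$ is an $(r_1,cr_1)$-ladder, and the sketch is $D$-stable.

Apply Lemma 2, with $\beta=O(s)$. The far radius divided by the near radius is $O(c^2s^2(D+1))$, and the length ratio is at most $2e^{2\beta D}$. Since $r_1$ was arbitrary, every near radius is covered. ∎

## 8. Theoretical Comparisons: The Losses Are Necessary

**Theorem 3.** *Let $k\ge3$, $m=2^k$ and $\gamma=1/(2k)$.*

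**(a)** *Some directed distance with an $(r,r)$-ALSH of gap $\gamma$ forces $T>m/4$ in both parts of Theorem 1, even if lengths are unrestricted.*

**(b)** *Another forces length ratio at least $2^{m-1}$ in Theorem 1(a) for $\varepsilon\le1/3$, and forces $1/T\le1/(4(m-1))$ in Theorem 1(b). This holds however far the near radius is reduced.*

**(c)** *For $1\le D\le m$, some directed distance has, for all $r\le R$, an $O(k)$-bit $(r,R,1/3)$-sketch and no $(r,R)$-ladder with $2D$ steps, while every $(r,R,1/10)$-containment map has length ratio $2^{\Omega(kD)}$.*

*Proof.* Parts (a) and (b) use the same hash. Identify $X$ with $\mathbb Z_m$, and suppose that the queries near each $x$ form a cyclic interval. Split this interval into maximal dyadic intervals of sizes $1,2,\dots,2^{k-1}$. There are at most two of each size.

Draw a size and one of two slots uniformly. The query outputs the dyadic interval of that size that contains it. The data point outputs its interval of that size in that slot, or a null symbol if there is none. Near pairs collide with probability $1/(2k)$, and other pairs never collide.

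**(a)** Take the directed cycle $d(i,j)=(j-i)\bmod m$, with $r=R=m/4$. If $T\le m/4$, then $d(i,i+1)\le r/T$, while $d(i+1,i)=m-1>R+r$. Thus $C(i,i+1)>C(i+1,i)$, which means $|\Phi(i+1)|>|\Phi(i)|$. This cannot hold all the way around the cycle.

**(b)** Take $m$ nested sets, $d(i,j)=\max\{i-j,0\}$, with $r=R=1/3$. Then $d(i,i+1)=0$ and $d(i+1,i)>R+r$. In Theorem 1(a), inequality (1) makes the length at least double at each step. In Theorem 1(b), the length grows by a factor of at least $1+4/T$ at each step. Hence $(1+4/T)^{m-1}\le2$, and $T\ge4(m-1)$.

**(c)** Form a partial order from $D$ blocks. Each block has a point for each $i\in[m]$ and for each $S\subseteq[m]$, with $i$ below $S$ exactly when $i\in S$. Each block lies entirely below the next. Let $d(q,x)=0$ if $q\le x$, and $d(q,x)=\infty$ otherwise.

Ladders are strict chains, so they have fewer than $2D$ steps. For the sketch, a query sends its block, its type, and either $i$ or a two-bit fingerprint of $S$.

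Within one block, let $M$ and $f_0$ be the largest and smallest lengths, and put $u_i=\mathbf 1_{\Phi(i)}/|\Phi(i)|$. Draw independent uniform signs $\sigma_i$, and let $S=\{i:\sigma_i=1\}$. By Cauchy–Schwarz,
$$0.4\,m\le\mathbb E\sum_i\sigma_iC(i,S)=\mathbb E\Big\langle\sum_i\sigma_iu_i,\mathbf 1_{\Phi(S)}\Big\rangle\le\sqrt{Mm/f_0}.$$
So $M/f_0\ge0.16\,m$. By (1), every set in a block is longer than every set in the previous block. The overall length ratio is at least $(0.16\,m)^D$. ∎

## 9. Conclusions

- At constant approximation, finite directed distances have constant-gap asymmetric hashes exactly when they have containment maps of bounded length ratio.
- In that regime, one feature map suffices. The only asymmetric operations needed are padding and thinning, and both depend on length alone.
- The worst-case cost of this normal form is $2^{\Theta(1/\gamma)}$, both in approximation and in the logarithm of the length ratio.
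- With $s$-bit sketches and ladders of at most $D$ steps at all radii, the approximation loss is polynomial and $\log\Lambda=O(sD+1)$. The product $sD$ is needed in general.
- We have not determined the best dependence on $\varepsilon$, or when the maps can be evaluated efficiently.

## References

**Asymmetric LSH and set containment.**

1. A. Shrivastava, P. Li. Asymmetric Minwise Hashing for Indexing Binary Inner Products and Set Containment. *WWW 2015*.
2. A. Shrivastava, P. Li. Asymmetric LSH (ALSH) for Sublinear Time Maximum Inner Product Search (MIPS). *NIPS 2014*.
3. A. Broder. On the Resemblance and Containment of Documents. *Compression and Complexity of Sequences 1997*.
4. T. Christiani, R. Pagh. Set Similarity Search Beyond MinHash. *STOC 2017*.
5. T. Ahle, J. Knudsen. Subsets and Supermajorities: Optimal Hashing-based Set Similarity Search. *FOCS 2020*.
6. E. Zhu, F. Nargesian, K. Pu, R. Miller. LSH Ensemble: Internet-Scale Domain Search. *VLDB 2016*.

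**The power and limits of asymmetry.**

7. B. Neyshabur, Y. Makarychev, N. Srebro. Clustering, Hamming Embedding, Generalized LSH and the Max Norm. *ALT 2014*.
8. B. Neyshabur, N. Srebro. On Symmetric and Asymmetric LSHs for Inner Product Search. *ICML 2015*.
9. T. Ahle, R. Pagh, I. Razenshteyn, F. Silvestri. On the Complexity of Inner Product Similarity Join. *PODS 2016*.

**Sketching and embeddings.**

10. S. Guha, P. Indyk, A. McGregor. Sketching Information Divergences. *Machine Learning*, 2008.
11. A. Andoni, R. Krauthgamer, I. Razenshteyn. Sketching and Embedding are Equivalent for Norms. *STOC 2015*.
12. S. Khot, A. Naor. The Andoni–Krauthgamer–Razenshteyn Characterization of Sketchable Norms Fails for Sketchable Metrics. *SODA 2019*.
13. M. Charikar, K. Makarychev, Y. Makarychev. Directed Metrics and Directed Graph Partitioning Problems. *SODA 2006*.
14. A. Agarwal, M. Charikar, K. Makarychev, Y. Makarychev. $O(\sqrt{\log n})$ Approximation Algorithms for Min UnCut, Min 2CNF Deletion, and Directed Cut Problems. *STOC 2005*.

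**Tools.**

15. M. Cotlar. A Unified Theory of Hilbert Transforms and Ergodic Theorems. *Revista Matemática Cuyana*, 1955.
16. K. Ball. Markov Chains, Riesz Transforms and Lipschitz Maps. *GAFA*, 1992.
17. M. Charikar. Similarity Estimation Techniques from Rounding Algorithms. *STOC 2002*.
18. J. Kleinberg, É. Tardos. Approximation Algorithms for Classification Problems with Pairwise Relationships: Metric Labeling and Markov Random Fields. *JACM*, 2002.
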